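# A Note on the Number of MAX-UNION Calls Needed for Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuhnle's TripleGreedy algorithm maximizes a non-negative submodular function over an independence system with two calls to a subroutine for the problem MAX-UNION. If the subroutine has approximation factor $r$, then TripleGreedy has factor $2r+2$, and the best known reduction of this kind has factor $r+O(\sqrt r)$. We ask how good such a reduction can be and how many calls it needs. For $80\le d\le r$, we show that
$$\Theta\!\left(\frac rd\cdot\frac{\log r}{\log d}\right)$$
calls are necessary and sufficient for factor $r+d$. In particular, a constant additive loss is possible on every independence system, and it takes $\Theta(r\log r)$ calls. We also show that two calls cannot give a factor below $2r-12$, so TripleGreedy is an optimal two-call reduction up to an additive constant.

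## 1 Introduction

Let $f:2^U\to\mathbb R_{\ge0}$ be submodular, and let $\mathcal I$ be an independence system on $U$. The problem MAXI asks for a set in $\mathcal I$ that maximizes $f$. When $f$ is not monotone, greedy and local search algorithms usually compare their output $A$ with the union of $A$ and an optimal set. Kuhnle [2019] made this guarantee into a separate problem, MAX-UNION. To solve it with factor $r$ is to find $A\in\mathcal I$ such that
$$f(A\cup B)\le r\,f(A)\qquad\text{for all }B\in\mathcal I .$$

His algorithm TripleGreedy reduces MAXI to MAX-UNION on any independence system, with two calls and factor $2r+2$. Once MAX-UNION is a problem in its own right, a reduction may call it many times, and on functions other than restrictions of $f$. This raises a question: *how much does each further call improve the approximation?*

**Contributions.** All factors below are at least 1, so smaller is better.

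- We give a randomized polynomial-time reduction, PricedUnion (Alg. 1). For $80\le d\le r$, it has factor $r+d$ and makes $O\big(\frac rd\frac{\log r}{\log d}\big)$ calls. This number does not depend on $n=|U|$, and no exchange property of $\mathcal I$ is used. If the number of calls may grow polylogarithmically with $n$, the factor improves to $r+2+\epsilon+O(1/r)$.
- We show that $\Omega\big(\frac rd\frac{\log r}{\log d}\big)$ calls are necessary. The bound holds for randomized reductions that know $f$, have unlimited computation, make polynomially many independence queries, and call MAX-UNION on arbitrary non-negative submodular functions.
- For each fixed $T\ge2$, we show that $T$ calls cannot give a factor below $(r-6)\frac{T}{T-1}$. This matches known algorithms up to an additive term independent of $r$.

We do not determine the best additive constant. Unlike TripleGreedy, our reduction does not run in nearly linear time.

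**Related work.** Gupta et al. [2010] introduced the iterated greedy method, which deletes each solution from the ground set before computing the next. By the analysis of Feldman et al. [2017], $T$ iterations give factor $r\frac{T}{T-1}+T$, where unconstrained maximization is done with factor 2 [Buchbinder and Feldman, 2018]. See Haba et al. [2020, Theorem 9] for a black-box statement, and Feldman and Ward [2026] for a recent use of the method.

The best choice of $T$ gives $r+O(\sqrt r)$, and Feldman et al. [2020] showed that the square root is unavoidable for iterated greedy. To our knowledge, this was the best reduction from MAXI to MAX-UNION, and no lower bound on the number of calls was known for general reductions.

Smaller losses have been obtained by using the internal steps of the greedy algorithm. On a $p$-system, meaning that the bases of each subset of $U$ differ in size by a factor of at most $p$, greedy solves MAX-UNION with $r=p+1$ [Gupta et al., 2010]. Aggarwal [2026] obtains factor $p+(1+o(1))\log p$ on such systems. Feldman et al. [2017, 2020] obtain $p+O(1)$ on $p$-extendible systems. Our reduction has constant additive loss using the MAX-UNION guarantee alone. A different subroutine, linear optimization over $\mathcal I$, was studied by Bruggmann and Zenklusen [2017], who showed that it cannot give a constant factor.

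Prices that grow geometrically with use come from the multiplicative weights method [Arora et al., 2012]. Azar and Gamzu [2012] applied that method to submodular packing problems. Hiding a good independent set among many poor ones is also a standard device [Badanidiyuru and Vondrák, 2014].

**Organization.** Section 2 fixes the model, and Section 3 proves the lower bounds. Section 4 shows how to call MAX-UNION on a function with negative values. Section 5 presents PricedUnion.

## 2 Preliminaries

For a set function $h$, write $h(B\mid A)=h(A\cup B)-h(A)$ and $h^{\max}(S)=\max_{S'\subseteq S}h(S')$. For a vector $\ell$, write $\ell(S)=\sum_{e\in S}\ell_e$. Let $x^+=\max\{x,0\}$ and $\mathrm{OPT}=\max_{S\in\mathcal I}f(S)$.

**Definition ($r$-oracle).** An $r$-oracle for $\mathcal I$ receives a submodular function $h:2^U\to\mathbb R_{\ge0}$, given by value access. It returns any $A\in\mathcal I$ such that $h(A\cup B)\le r\,h(A)$ for all $B\in\mathcal I$.

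**Definition (Reduction).** A reduction is a randomized algorithm that knows $r$, evaluates $f$, makes polynomially many independence queries, and calls an $r$-oracle. It has *factor* $\lambda$ if it returns $S\in\mathcal I$ with $\mathbb E f(S)\ge \mathrm{OPT}/\lambda$, for every instance and every $r$-oracle.

Submodular functions can be minimized in polynomial time [Grötschel et al., 1988]. We also use two sampling inequalities.

**Fact 1** [Feige et al., 2011]. *Let $h$ be a real-valued submodular function, and let $S(q)$ contain each element of $S$ independently with probability $q$. Then $\mathbb E\,h(S(q))\ge q\,h(S)+(1-q)h(\emptyset)$. For each $Q\subseteq S$, also*
$$\mathbb E\,h(S(q))\ge q^2h(S)+q(1-q)\big(h(Q)+h(S\setminus Q)\big)+(1-q)^2h(\emptyset).$$

**Fact 2** [Buchbinder et al., 2014]. *Let $f$ be non-negative and submodular. If a random set $R$ contains each element with probability at most $q$, not necessarily independently, then $\mathbb E f(S\cup R)\ge(1-q)f(S)$ for every $S$.*

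## 3 Hardness of Submodular Maximization with Few Calls

An answer of the oracle can be valid and still poor, because it may contain elements that lower the value of the optimal set. Since $f$ is non-negative, the total harm that such elements can do is limited. The lower bounds show for how many calls the oracle can make this harm last.

We first describe the oracle's strategy on a small gadget, where it need only be valid in expectation. Many independent copies then give a hard instance. Throughout this section, $r\ge6$ and $p=\lfloor r\rfloor-1$.

**Definition (Scheme).** Take a loopless digraph on a finite set $V$ with out-degrees at most $1/\theta$, where $\theta>0$. Let $a(S)$ be the number of arcs inside $S$, and put
$$\varphi(S)=|S|-\theta\,a(S).$$
A *$T$-round scheme* consists of the following jointly distributed, finitely valued random variables:

- a set $O\subseteq V$ with $a(O)=0$;
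- *signals* $\xi_1,\dots,\xi_T$;
- *menus* $M_1,\dots,M_T\subseteq V$, where $M_i$ is determined by $\xi_1,\dots,\xi_i$.

They must satisfy one condition. Fix $i$, condition on any value of $\xi_1,\dots,\xi_{i-1}$, and let $h:2^V\to\mathbb R$ be submodular with $h(\emptyset)=0$. Then some rule selects, given $\xi_i$, a set $A\subseteq M_i$ with $h(A)\ge0$ such that
$$\mathbb E\max_{B\subseteq O}h(B\mid A)\le p\,\mathbb E\,h(A).\tag{1}$$

The function $\varphi$ is non-negative and submodular, and its marginal values are at most 1. A uniformly random subset of $S$ shows that $\varphi^{\max}(S)\ge |S|/2-\theta a(S)/4\ge|S|/4$.

**Lemma 1.** *Suppose that a $T$-round scheme satisfies $\mathbb E\,\varphi^{\max}(M_i)\le\rho$ for all $i$, where $\rho>0$. Then every reduction with at most $T$ calls has factor at least $(1-4/p)\,\mathbb E|O|/\rho$.*

*Proof.* Fix $\epsilon\in(0,1)$ and let $N\to\infty$. Let $U$ consist of $N$ disjoint copies of $V$, and let $f$ be the sum of $\varphi$ over the copies. Run the scheme independently in each copy $t$, obtaining $O^t$ and menus $M_i^t$. Let $O^*$ be the union of the sets $O^t$ after each has been discarded independently with probability $\epsilon$. Define
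$$b=\frac{N(\rho+\epsilon)}{1-4/p},\qquad K=\lceil 4b/p\rceil,\qquad \mathcal I_0=\{S:f^{\max}(S)\le b\},\qquad \mathcal I=\mathcal I_0\cup2^{O^*}.$$
Every member of $\mathcal I_0$ has at most $4b\le pK$ elements.

We now define *intended answers*. An independence query is answered according to $\mathcal I_0$. Suppose that the $i$-th call is made on $h$. Subtract $h(\emptyset)$ from $h$. This can only make a valid answer harder to give, and non-negativity of $h$ will not be needed.

Starting from $\emptyset$, repeatedly add an element of largest marginal value. Stop after $K$ steps, or when no marginal value is positive. The resulting set $A^0$ satisfies
$$h(e\mid A^0)\le\tau:=h(A^0)/K\quad\text{for all }e,\qquad \tau\ge0 .$$
For $t=1,\dots,N$, apply the rule for round $i$ in copy $t$ to $h(\cdot\mid A^{t-1})$, and add the selected set to obtain $A^t$. The intended answer is $A=A^N$.

Fix the random bits of the reduction and run it with the intended answers. We check that all of them are correct with probability $1-e^{-\Omega(N)}$.

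**(i) $A$ is independent.** We have $f^{\max}(A)\le K+\sum_t\varphi^{\max}(M^t_i)$ and $b-K\ge N(\rho+\epsilon)-1$. By Hoeffding's inequality, $A\in\mathcal I_0$ with the required probability.

**(ii) $A$ is valid against $B\in\mathcal I_0$.** Here $h(B\mid A)\le|B|\tau\le p\,h(A^0)\le p\,h(A)$.

**(iii) $A$ is valid against $B\subseteq O^*$.** Put
$$X_t=\max_{B'\subseteq O^t}h(B'\mid A^t),\qquad Y_t=h(A^t)-h(A^{t-1}).$$
Both lie in $[0,|V|\tau]$. Condition on the signals of earlier rounds, which determine $h$ and $A^0$, and expose the copies in order. By (1), each $X_t-pY_t$ has non-positive conditional expectation.

Since $K=\Omega(N)$, Azuma's inequality gives $\sum_t(X_t-pY_t)\le K\tau$ with the required probability. (If $\tau=0$, all terms vanish.) Splitting $B\setminus A$ among the copies and using submodularity, we get
$$h(B\mid A)\le\sum_tX_t\le p\big(h(A)-h(A^0)\big)+h(A^0)\le p\,h(A).$$

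**(iv) Independence queries are answered correctly.** The run is independent of which sets $O^t$ were discarded. A set outside $\mathcal I_0$ has more than $b$ elements, so it lies in $O^*$ with probability at most $(1-\epsilon)^{b/|V|}$. Take a union bound over the queries and the output.

The actual oracle returns the intended answer whenever that answer is valid. Otherwise it returns a maximizer of $h$ over $\mathcal I$, which is valid because $h(A\cup B)\le h(A)+h(B\setminus A)\le2h(A)$.

Thus, with probability $1-e^{-\Omega(N)}$, the actual run equals the intended run and its output lies in $\mathcal I_0$. The expected value of the output is at most $b+o(1)$, while $\mathbb E\,\mathrm{OPT}\ge(1-\epsilon)N\,\mathbb E|O|$. Let $N\to\infty$ and then $\epsilon\to0$. ∎

The first scheme uses a new harmful element in each round.

**Theorem 1.** *Let $T\ge2$. Every reduction with at most $T$ calls has factor at least $(r-6)\frac{T}{T-1}$.*

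*Proof.* Fix an integer $L\ge1$. Let $V_0=[pL]$, with no arcs and with the uniform distribution $\pi_0$. For $j\ge1$, let $V_j$ be the set of words of length $1,\dots,L$ over the alphabet $V_{j-1}$.

For each word $v$ of length $0,\dots,L-1$, its *children* $\{vx:x\in V_{j-1}\}$ carry a copy of the digraph on $V_{j-1}$. If $v$ is non-empty, each child also has an arc to $v$. Out-degrees in $V_j$ are then at most $j$. Let $\pi_j$ be the law of a word with uniform length in $[L]$ and independent letters drawn from $\pi_{j-1}$. Take $V=V_T$ and $\theta=1/T$.

The scheme maintains a *pool*, which is initially $V_T$. If the pool is a copy of $V_j$, the next round proceeds as follows. Draw $x_1,\dots,x_L$ independently from $\pi_{j-1}$, and draw $t$ uniformly from $\{0,\dots,L-1\}$. These draws form the signal. The menu consists of the $L$ non-empty prefixes of $x_1\cdots x_L$, and the new pool is the set of children of $x_1\cdots x_t$.

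Let $O$ be the pool after $T$ rounds, so $|O|=pL$ and $a(O)=0$. By induction on $j$, when the pool is a copy of $V_j$, a uniformly random element of $O$ has conditional law $\pi_j$.

The rule scans the menu by increasing length and keeps each element with positive marginal value. Let $A_u$ be the set kept after $u$ steps, and let $A=A_L$. Given the signal, a random element of $O$ has the form $x_1\cdots x_tx$ with $x\sim\pi_{j-1}$. Since $A_u$ depends only on $x_1,\dots,x_u$,
$$\mathbb E\max_{B\subseteq O}h(B\mid A)\le\mathbb E\sum_{o\in O}h(o\mid A_t)^+=p\sum_{u=0}^{L-1}\mathbb E\,h(x_1\cdots x_{u+1}\mid A_u)^+=p\,\mathbb E\,h(A).$$

This proves (1). Each menu induces a path and $\theta\le1/2$, so $\varphi$ is monotone on the menu. Hence $\varphi^{\max}(M_i)=L-(L-1)/T$. Lemma 1 with $L\to\infty$ gives the bound $(p-4)\frac T{T-1}$, and $p-4>r-6$. ∎

The second scheme reuses each harmful element several times. It hides that element in a shrinking set whose other members all belong to $O$.

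**Theorem 2.** *Let $80\le d\le r$. Every reduction with factor $r+d$ makes $\Omega\big(\frac rd\frac{\log r}{\log d}\big)$ calls in the worst case.*

*Proof.* Lemma 1 with $T=0$, a single vertex and $\rho\to0$ shows that at least one call is needed. Put $\gamma=\lceil10d\rceil$. If $\gamma>p$, the claimed bound is a constant and we are done. Otherwise let
$$G=\lfloor p/\gamma\rfloor,\qquad s=\lfloor\log_\gamma p\rfloor .$$
We show that $T\le Gs/2$ calls do not suffice, which proves the theorem.

Let $\Sigma=[\gamma]^s$ and $D=[G]\times\Sigma$. For each $z\in\Sigma^G$ and $c\in[p]$, create a set $W_{z,c}$ of $G$ new vertices. Each of them has an arc to $(g,z_g)\in D$ for every $g\in[G]$. Take $\theta=1/G$. Draw $z^*\in\Sigma^G$ uniformly, and put
$$O=\big(D\setminus\{(g,z^*_g):g\in[G]\}\big)\cup\bigcup_{c\in[p]}W_{z^*,c}.$$
Then $a(O)=0$.

The scheme reveals prefixes of the strings $z^*_g$. Call $g$ *open* if fewer than $s$ digits of $z_g^*$ have been revealed. A round has three steps.

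1. Using only the revealed prefixes, partition $D$ into $p$ cells $D_1,\dots,D_p$, some possibly empty. For each open $g$ and each $x\in[\gamma]$, cell number $(g-1)\gamma+x$ receives every $(g,y)$ such that $y$ begins with the revealed prefix of $z^*_g$ followed by $x$. The other elements are placed arbitrarily.
2. Draw $u\in[p]$ uniformly. If $u=(g-1)\gamma+x$ with $g$ open and $x\in[\gamma]$, reveal the next digit $x^*$ of $z^*_g$ and replace $u$ by $(g-1)\gamma+x^*$.
3. Draw $z$ uniformly among the tuples consistent with all revealed digits, and draw $c\in[p]$ uniformly. The signal is $(u,z,c)$, and the menu is $D_u\cup W_{z,c}$.

Given the signals so far, $z^*$ is always uniform among the consistent tuples. Therefore the final value of $u$ is uniform given the earlier signals. Given $u$ as well, $z$ and $z^*$ have the same law.

The rule takes a maximizer $A'$ of $h$ over subsets of $D_u$. It then adds a maximizer of $h(\cdot\mid A')$ over subsets of $W_{z,c}$, obtaining $A$. For every $B\subseteq O$, submodularity gives
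$$h(B\mid A)\le\sum_{u'=1}^p\max_{S\subseteq D_{u'}}h(S)+\sum_{c'=1}^p\max_{S\subseteq W_{z^*,c'}}h(S\mid A').$$
The two sums have expectations $p\,\mathbb E\,h(A')$ and $p\,\mathbb E[h(A)-h(A')]$. This proves (1).

Each vertex of a menu meets at most $G$ arcs inside the menu, so $\varphi$ is monotone on the menu. The expected size of a menu is $\sigma=|D|/p+G$, which lies in $[G,2G]$.

If the round reveals a digit of $z^*_g$, then $(g,z_g)\in D_u$, and the menu contains at least $G$ arcs. Since $T\le Gs/2$, at least $G/2$ indices are always open. A digit is therefore revealed with probability at least $G\gamma/(2p)\ge1/4$, and we may take $\rho=\sigma-1/4$.

Finally, $|O|=p\sigma-G\ge(p-1)\sigma$. By Lemma 1, the factor is at least
$$\Big(1-\frac4p\Big)(p-1)\Big(1+\frac1{4\sigma}\Big)\ge(p-5)\Big(1+\frac{\gamma}{8p}\Big)\ge r-7+\frac\gamma9>r+d,$$
where we used $p\ge79$ and $d\ge80$. ∎

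## 4 MAX-UNION, when the Objective Takes Negative Values

From here on, we discard the elements that are not independent as singletons. We also assume $f(\emptyset)=0$. Lowering $f(\emptyset)$ preserves submodularity, and the output can be compared with $\emptyset$ at the end. Let $f_1=\max_ef(\{e\})$, which we may assume is positive. Then $f_1\le\mathrm{OPT}$, and $f(S)\le nf_1$ for all $S$. Let $O$ denote an optimal set.

To discourage the oracle from reusing elements, we want to subtract prices from $f$. The result may be as low as some $-\mu<0$, so the oracle does not accept it. Adding the constant $\mu$ would introduce an error of $(r-1)\mu$, which cancels the benefit of the prices. The next lemma reduces the error to essentially $\mu$. Its proof is in Appendix A.

**Lemma 2.** *Let $g=\mathbb E\,g_\omega$, where each $g_\omega$ is submodular, $g_\omega(\emptyset)=0$ and $|g_\omega|\le\Gamma$. Suppose that $g_\omega$ can be sampled and evaluated in polynomial time. Let $\mu=-\min_Sg(S)$ and $0<\zeta\le\Gamma$. With one call to an $r$-oracle, and in time polynomial in $n$, $r$ and $\Gamma/\zeta$, one can find a random $A\in\mathcal I$ such that*
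$$\mathbb E\,g(A\cup B)\le r\,\mathbb E\,g(A)+\mu+\zeta\qquad\text{for every }B\in\mathcal I .$$

With multiplicative weights, this already gives a constant additive loss.

**Proposition 1.** *For $n\ge2$ and $0<\epsilon\le1$, there is a reduction with $O(r\epsilon^{-3}\log^2n)$ calls, running in time polynomial in $n$, $r$ and $1/\epsilon$, whose output has expected value at least $\frac1r\big(1-\frac{2+11\epsilon}r\big)\mathrm{OPT}$.*

*Proof.* Try every $\Lambda$ with $r\Lambda=(1+\epsilon)^jf_1\le4nf_1$ for an integer $j\ge0$, and return the best set found. One choice satisfies $(1+\epsilon)\mathrm{OPT}\le r\Lambda\le(1+\epsilon)^2\mathrm{OPT}$, and we analyze that one.

Run $T=\lceil r\epsilon^{-2}\ln n\rceil$ rounds. In round $i$, let $c_e$ count the earlier answers containing $e$, and let $\pi_i$ be the probability vector proportional to $(1+\epsilon)^{c_e}$. Apply Lemma 2 to $g=f-\Lambda\pi_i$ with $\zeta=\epsilon f_1/r$. Since $\mu\le\Lambda$, the answer $A_i$ satisfies
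$$\mathbb E\big[f(A_i\cup O)+r\Lambda\,\pi_i(A_i)\big]\le r\,\mathbb Ef(A_i)+2\Lambda+\zeta .$$

Let $qT$ be the largest final count. By Fact 2, the average of $f(A_i\cup O)$ over the rounds is at least $(1-q)\mathrm{OPT}$. Round $i$ multiplies $\sum_e(1+\epsilon)^{c_e}$ by $1+\epsilon\pi_i(A_i)$, so
$$\epsilon\sum_i\pi_i(A_i)\ge qT\ln(1+\epsilon)-\ln n\ge \frac{\epsilon qT}{1+\epsilon}-\ln n .$$
Thus the average of $r\Lambda\pi_i(A_i)$ is at least $q\,\mathrm{OPT}-\epsilon\Lambda$. It follows that
$$r\,\mathbb E\max_if(A_i)\ge\mathrm{OPT}-(2+\epsilon)\Lambda-\zeta\ge\Big(1-\frac{2+11\epsilon}{r}\Big)\mathrm{OPT}.\qquad∎$$

## 5 The PricedUnion Algorithm

In Proposition 1, the prices may be spread thinly over many interchangeable elements, and the number of calls depends on $n$. PricedUnion charges for such elements together, by contracting a sparse sample of them. It puts linear prices only on the value that the sample misses. Both charges increase with use and decrease over time.

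Fix $80\le d\le r$, and put
$$\gamma=d/40,\qquad s=\lceil3\log_\gamma r\rceil,\qquad m=\lfloor r/(4\gamma)\rfloor .$$
The algorithm runs in phases $k=0,\dots,s-1$, each of $m$ rounds. Let $c_e$ be the number of earlier answers containing $e$, and let $L_j=\{e:c_e\ge j\}$. A round in phase $k$ uses three ingredients.

*The sample.* Let $Y$ contain each element of $U$ independently with probability $1/r$. Let $J\in[s]$ be independent of $Y$, with $\Pr[J\le j]=\gamma^{j-s}$ for $j\in[s]$. Put $Z=Y\cap L_{k+J}$. Note that $Z\supseteq Y\cap L_{2s}$.

*The prices.* Order the elements by the time at which they enter $L_{2s}$, breaking ties arbitrarily, and let $Q_e$ be the set of predecessors of $e$. When $e$ enters $L_{2s}$, it receives a permanent weight $w_e$ with
$$\bar w_e\le w_e\le\bar w_e+f_1/n,\qquad\text{where }\ \bar w_e=\mathbb E\big[f(e\mid Y\cap Q_e)^+\big].\tag{2}$$
The price of $e$ is $\ell_e=w_e\gamma^{c_e-3s-k}$ if $e\in L_{2s}$, and zero otherwise.

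*The blocked set.* Let $X=L_{3s+k}$. Then $\ell_e\ge w_e$ for $e\in X$, and $\ell_e\le w_e$ for $e\in L_{2s}\setminus X$.

The objective of the round is
$$g(S)=\mathbb E_Z\,f(S\setminus X\mid Z)-\ell(S\setminus X).\tag{3}$$
It satisfies the hypotheses of Lemma 2 with $\Gamma=3nf_1$.

> **Algorithm 1: PricedUnion$(f,\mathcal I,d)$**
>
> 1. Set $c_e\gets0$ for all $e\in U$.
> 2. For $k=0,\dots,s-1$, repeat the following $m$ times:
>    - Apply Lemma 2 to the function (3), with $\zeta=f_1/r$.
>    - Remove $X$ from the result, and record the remaining set $A$ as an answer.
>    - Increase $c_e$ by one for each $e\in A$, and assign weights to the new elements of $L_{2s}$.
> 3. Return the answer of largest $f$-value.

Each $\bar w_e$ is the mean of a variable with values in $[0,f_1]$. Polynomially many samples therefore give (2) for all $e$ with probability at least $1-1/(2r^2)$. In the analysis we replace any failed estimate by $\bar w_e$. This changes the expected value of the output by at most $\mathrm{OPT}/(2r^2)$.

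For a round with answer $A$, define its *cost* $\Phi$ and its *payment* $P$ by
$$\Phi=\mathbb E_Zf(Z)+\ell(U),\qquad P=\mathbb E_Zf(A\cap Z)+\ell(A).$$

**Lemma 3.** *In every round, conditionally on the earlier rounds,*
$$(1-1/r)\,\mathbb Ef(A\cup O)+r\,\mathbb EP\le r\,\mathbb Ef(A)+2\Phi+\mathrm{OPT}/r .$$

*Proof.* Since $g$ ignores $X$, the guarantee of Lemma 2 still holds after $X$ is removed. Non-negativity of $f$ gives $\mu\le\Phi$. Submodularity gives $f(A\mid Z)\le f(A)-f(A\cap Z)$, and hence
$$g(A)\le f(A)-P .$$

Put $S=A\cup(O\setminus X)$, and let $e\in O\cap X$. If $e\in Z$, then $f(e\mid S\cup Z)=0$. Otherwise $f(e\mid S\cup Z)\le f(e\mid Y\cap Q_e)$, because $Y\cap Q_e\subseteq Z$. So $\mathbb E_Zf(e\mid S\cup Z)\le\bar w_e\le\ell_e$. Therefore
$$
\begin{aligned}
g(A\cup O)&=\mathbb E_Zf(S\cup Z)-\mathbb E_Zf(Z)-\ell(S)\\
&\ge\mathbb E_Zf(A\cup O\cup Z)-\ell(O\cap X)-\mathbb E_Zf(Z)-\ell(S)\\
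&\ge(1-1/r)f(A\cup O)-\Phi .
\end{aligned}
$$
The last step uses Fact 2 and $S\cap X=\emptyset$. Substitute these bounds into Lemma 2 with $B=O$. ∎

The next lemma shows that the payments cover the costs. A use of an element raises the cost of later rounds, but the total increase amounts to only about one phase of charges. Number the rounds $1,\dots,T$, where $T=sm$.

**Lemma 4.** *In every run,*
$$\sum_i\Phi_i\le\frac r2\sum_iP_i+\frac{3T}{4r}\,\mathrm{OPT}.$$

*Proof.* Let $k_i$ be the phase of round $i$. A superscript $i$ refers to the state at the start of that round.

**The samples.** Put $F(S)=\mathbb Ef(S\cap Y)$ and $\Psi(S)=\min_{S'\supseteq S}F(S')$. The function $\Psi$ is monotone and submodular, and $\Psi(\emptyset)=0$. This is a standard construction [Lovász, 1983]; submodularity follows by taking the union and intersection of two minimizers. Conditioning on $S\cap Y$ and applying Fact 2 gives $\Psi(S)\ge(1-1/r)F(S)$. Hence $\Psi\le F\le2\Psi$.

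For $j\ge1$, define
$$\delta_{ij}=\Psi(A_i\cap L^i_{j-1})-\Psi(A_i\cap L^i_j)\ge0 .$$
We have $L_j^{i+1}=L_j^i\cup(A_i\cap L^i_{j-1})$, so submodularity gives $\Psi(L_j^{i+1})-\Psi(L_j^i)\le\delta_{ij}$. Each phase has $m$ rounds, and thus
$$
\begin{aligned}
\sum_t\mathbb E_Zf(Z^t)&\le2\sum_t\mathbb E_J\Psi(L^t_{k_t+J})\\
&\le2\sum_{i,j}\delta_{ij}\sum_{t>i}\Pr[k_t+J=j]\\
&\le2m\sum_{i,j}\delta_{ij}\Pr[k_i+J\le j].
\end{aligned}
$$

By the choice of $J$, we have $\Pr[k_i+J\le j]\le\gamma\Pr[k_i+J<j]+\gamma^{1-s}$. The two resulting sums over $j$ telescope:
$$\sum_j\delta_{ij}\Pr[k_i+J<j]=\mathbb E_J\Psi(A_i\cap L^i_{k_i+J})\le\mathbb E_Zf(A_i\cap Z^i),$$
$$\sum_j\delta_{ij}=\Psi(A_i)\le F(A_i)\le\mathrm{OPT}.$$
The last inequality holds because every subset of $A_i$ is independent. We conclude that
$$\sum_i\mathbb E_Zf(Z^i)\le2m\sum_i\Big(\gamma\,\mathbb E_Zf(A_i\cap Z^i)+\gamma^{1-s}\mathrm{OPT}\Big).\tag{4}$$

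**The prices.** Let $N_i\subseteq A_i$ be the set of elements that enter $L_{2s}$ in round $i$. Let $N_i^+$ consist of those $e\in N_i\cap Y$ with $f(e\mid Y\cap Q_e)>0$. Adding the elements of $N_i^+$ in order shows that
$$\sum_{e\in N_i\cap Y}f(e\mid Y\cap Q_e)^+\le f(N_i^+)\le\mathrm{OPT}.$$
The event $e\in Y$ is independent of $Y\cap Q_e$, so taking expectations gives $\bar w(N_i)\le r\,\mathrm{OPT}$. By (2), $w(N_i)\le2r\,\mathrm{OPT}$.

Put $u_i=\gamma^{k_i}\ell^i(U)$, which depends only on the counts and weights. Then $u_1=0$ and
$$0\le u_{i+1}-u_i\le\gamma^{k_i+1}\ell^i(A_i)+\gamma^{-s}w(N_i).$$
Since $\gamma\ge2$, we have $\sum_{t>i}\gamma^{-k_t}\le2m\gamma^{-k_i}$. Hence
$$\sum_t\ell^t(U)=\sum_{i<T}(u_{i+1}-u_i)\sum_{t>i}\gamma^{-k_t}\le2m\sum_i\Big(\gamma\,\ell^i(A_i)+2r\gamma^{-s}\mathrm{OPT}\Big).\tag{5}$$

Add (4) and (5). The coefficient of $\sum_iP_i$ is $2m\gamma\le r/2$. The remaining terms contribute at most $2m(\gamma+2r)\gamma^{-s}\mathrm{OPT}\le\frac3{4r}\mathrm{OPT}$ per round, because $m\le r/8$, $\gamma\le r$ and $\gamma^{-s}\le r^{-3}$. ∎

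**Theorem 3.** *Let $80\le d\le r$. On every independence system, PricedUnion has factor $r+d$. It makes $O\big(\frac rd\frac{\log r}{\log d}\big)$ calls and runs in time polynomial in $n$ and $r$.*

*Proof.* Because of blocking, no element lies in more than $4s$ of the $T=sm$ answers. Fact 2, applied to a uniformly random answer, gives in every run
$$\frac1T\sum_if(A_i\cup O)\ge(1-4/m)\,\mathrm{OPT}.$$

Average Lemma 3 over the rounds and apply Lemma 4. The payments cancel, leaving
$$r\,\mathbb E\max_if(A_i)\ge\Big(1-\frac4m-\frac{7}{2r}\Big)\mathrm{OPT}.$$
Allowing for failed weight estimates replaces $7/(2r)$ by $4/r$.

Since $r/(4\gamma)\ge10$, we have $4/m\le18\gamma/r$. Also $4/r\le2\gamma/r$. The expected value of the output is therefore at least
$$\frac1r\Big(1-\frac{20\gamma}r\Big)\mathrm{OPT}=\frac1r\Big(1-\frac d{2r}\Big)\mathrm{OPT}\ge\frac{\mathrm{OPT}}{r+d}.$$

The algorithm makes $sm$ calls, where $m\le10r/d$ and $s=O(\log r/\log d)$. Each round takes polynomial time by Lemma 2. ∎

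Theorems 2 and 3 together answer the question of the introduction.

**Corollary 1.** *For $80\le d\le r$, the least number of calls to an $r$-oracle with which a reduction can attain factor $r+d$ for MAXI is $\Theta\big(\frac rd\cdot\frac{\log r}{\log d}\big)$, with absolute implied constants.*

## References

- V. Aggarwal. Submodular maximization over $p$-systems in one random pass. arXiv:2612.12415, 2026.
- S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing* 8, 2012.
- Y. Azar and I. Gamzu. Efficient submodular function maximization under linear packing constraints. *ICALP*, 2012.
- A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. *SODA*, 2014.
- S. Bruggmann and R. Zenklusen. Submodular maximization through the lens of linear programming. arXiv:1711.11316, 2017.
- N. Buchbinder and M. Feldman. Deterministic algorithms for submodular maximization problems. *ACM Transactions on Algorithms* 14(3), 2018.
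- N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. Submodular maximization with cardinality constraints. *SODA*, 2014.
- U. Feige, V. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing* 40(4), 2011.
- M. Feldman, C. Harshaw, and A. Karbasi. Greed is good: near-optimal submodular maximization via greedy optimization. arXiv:1704.01652, 2017.
- M. Feldman, C. Harshaw, and A. Karbasi. How do you want your greedy: simultaneous or repeated? arXiv:2009.13998, 2020.
- M. Feldman and J. Ward. Submodular maximization over a matroid $k$-intersection: multiplicative improvement over greedy. arXiv:2602.08473, 2026.
- M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- A. Gupta, A. Roth, G. Schoenebeck, and K. Talwar. Constrained non-monotone submodular maximization: offline and secretary algorithms. arXiv:1003.1517, 2010.
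- R. Haba, E. Kazemi, M. Feldman, and A. Karbasi. Streaming submodular maximization under a $k$-set system constraint. arXiv:2002.03352, 2020.
- A. Kuhnle. A note on submodular maximization over independence systems. arXiv:1906.02315, 2019.
- L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer, 1983.

## A Appendix

*Proof of Lemma 2.* We subsample the elements that make $g$ negative until the function is almost non-negative. The main point is that no set loses much more value than the minimum gains.

For $x\in[0,1]^U$, let $R_x$ contain each $e$ independently with probability $x_e$. Put $G_x(S)=\mathbb E\,g(S\cap R_x)$, which is submodular and vanishes at $\emptyset$. Let
$$\kappa=\frac{\zeta}{4rn},\qquad\Delta=\frac\kappa8,\qquad\eta=\frac{\Delta}{2n\Gamma}.$$
Start from $x=\mathbf 1$ and repeat the following steps.

1. Let $\widehat G$ be an average of fresh independent samples of the function $S\mapsto g_\omega(S\cap R_x)$. It is submodular and vanishes at $\emptyset$.
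2. Find a set $D$ that minimizes $\widehat G(D)+\kappa|D|$.
3. If $D=\emptyset$, stop. Otherwise multiply $x_e$ by $1-\eta$ for each $e\in D$.

Assume for now that $|\widehat G(S)-G_x(S)|\le\Delta$ for all $S$ in every iteration. Consider an iteration with $D\ne\emptyset$. Let $H$ and $H'$ denote $G_x$ before and after the update.

We have $H'(S)=\mathbb E\,H(S\setminus R)$, where $R$ contains each element of $D$ independently with probability $\eta$. In particular, $|H'-H|\le2n\eta\Gamma=\Delta$. By the choice of $D$,
$$H(D)\le H(Q)-\kappa+2\Delta=H(Q)-6\Delta\qquad\text{for all }Q\subsetneq D.\tag{6}$$

**Claim 1.** $\min H'-\min H\ge H'(D)-H(D)$.

*Proof.* Let $D'$ minimize $H'$. By (6), $H'(D)<H'(Q)$ for all $Q\subsetneq D$. If $D\not\subseteq D'$, then
$$H'(D\cup D')\le H'(D')+H'(D)-H'(D\cap D')<H'(D'),$$
a contradiction. So $D\subseteq D'$, and submodularity gives
$$\min H'-\min H\ge\mathbb E\big[H(D'\setminus R)-H(D')\big]\ge\mathbb E\big[H(D\setminus R)-H(D)\big].\qquad∎$$

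**Claim 2.** For every $B\subseteq U$, we have $(1-\eta)\big(H(B)-H'(B)\big)\le H'(D)-H(D)$.

*Proof.* Put $Q=B\cap D$. Submodularity and the first part of Fact 1 give
$$H(B)-H'(B)\le H(Q)-H'(Q)\le\eta H(Q).$$
By (6), both $H(D\setminus Q)$ and $H(\emptyset)=0$ are at least $H(D)$. The second part of Fact 1 then gives
$$H'(D)-H(D)\ge\eta(1-\eta)\big(H(Q)-H(D)\big)\ge\eta(1-\eta)H(Q).\qquad∎$$

The minimum of $G_x$ starts at $-\mu$ and never exceeds 0. Summing the two claims over the iterations shows that the final $x$ satisfies
$$g(B)-G_x(B)\le\frac{\mu}{1-\eta}\le\mu+\Delta\qquad\text{for all }B.\tag{7}$$

Next we bound the number of iterations. For $e\in D$, (6) gives $6\Delta\le H(D\setminus\{e\})-H(D)\le2\Gamma x_e$. So $x_e$ is reduced only while $x_e\ge3\Delta/\Gamma$, and there are at most $n\big(1+\eta^{-1}\ln(\Gamma/\Delta)\big)$ updates. If this limit is exceeded, which requires an inaccurate estimate, we return $\emptyset$.

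When the loop stops, $h=\widehat G+\kappa n$ is non-negative and submodular, whether or not the estimates were accurate. Call the oracle on $h$ to obtain $A_0$, and return $A=A_0\cap R_x$ for a fresh sample $R_x$. Then $\mathbb E\,g(A)=G_x(A_0)$. For $B\in\mathcal I$, the guarantee of the oracle gives
$$G_x(A_0\cup B)\le r\,\mathbb E\,g(A)+(r+1)\Delta+(r-1)\kappa n .$$

On the other hand, submodularity and (7) give
$$
\begin{aligned}
G_x(A_0\cup B)&=G_x(B)+\mathbb E\,g(A\setminus B\mid B\cap R_x)\\
&\ge G_x(B)+\mathbb E\,g(A\setminus B\mid B)\\
&\ge\mathbb E\,g(A\cup B)-\mu-\Delta .
\end{aligned}
$$
Since $(r+2)\Delta+(r-1)\kappa n\le2r\kappa n=\zeta/2$, the lemma holds with error $\mu+\zeta/2$ whenever all estimates are accurate.

By Hoeffding's inequality and a union bound over the $2^n$ sets and the iterations, polynomially many samples make all estimates accurate except with probability $\zeta/(4r\Gamma)$. Always $g(A\cup B)-r\,g(A)\le2r\Gamma$, so the exceptional event adds at most $\zeta/2$ to the expectation. ∎
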